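# Analytic f-divergences give a complete affine invariant of sufficiently many generic Gaussians

Claude

*Autonomous unpublished manuscript*

## Abstract

The structural representation of speech replaces $m$ acoustic events by the matrix of their pairwise $f$-divergences. Qiao and Minematsu showed that invertible maps of the feature space leave this matrix unchanged. We prove a converse for Gaussian events on $\mathbb R^d$ with unrestricted means and covariances. It holds for convex $f$ with $f''(1)>0$ under an analyticity and growth condition, and covers the Bhattacharyya, Hellinger, KL, symmetric KL, Pearson and Jensen–Shannon measures.

For every symmetric divergence in this class, the critical number of events is $d(d+3)$. Above it, almost every pattern is determined among Gaussian patterns up to an affine map. At it, finitely many affine classes remain, and below it (for $m\ge2$) a continuum remains. For divergences that are asymmetric at third order, such as KL, the critical number is halved.

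Above the critical number, the truncated distance between structures is equivalent to the error of the best affine adaptation, with constants depending on the generic reference pattern. For $d\ge2$, completeness fails against general smooth densities, even if all $f$-divergences are used together.

**Index Terms:** $f$-divergence, structural representation, complete invariant, rigidity, speaker adaptation

## 1. Introduction

A representation for speech recognition has two duties: it should discard the speaker, and it should keep the word. Speaker differences are commonly modeled by affine maps of the cepstral space. Minematsu [2] removed them by describing an utterance through the distances between its events. Qiao and Minematsu [1] proved that every $f$-divergence gives an invariant description, and that invariant measures of integration type must have this form. They also described the comparison of structures as a substitute for speaker adaptation.

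These results concern the first duty. The second is a known difficulty: the invariance can be so strong that different words are identified. In practice this is treated by dividing the features into streams of low dimension [3]. It is therefore natural to ask when equal structures force two patterns to differ only by a speaker transformation.

Earlier results treat pairs or special models. Nielsen and Okamura [4] give the maximal affine invariant of two members of a location-scale family. Galke, van Luijk and Wilming [5] show that the Rényi divergences determine a classical pair up to statistical equivalence. Closest to our question, Putinar and Vishwakarma [6] reconstruct centered two-channel Gaussians from KL-divergences when the entropies are known. Their problem reduces exactly to hyperbolic distance geometry. Generic rigidity is well developed in Euclidean space [7, 8] and has been extended to $\ell_p$ spaces [9]. We know of no earlier completeness theorem for Gaussians with unknown means and covariances in general dimension.

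This paper finds the exact number of events at which continuous ambiguity disappears for generic Gaussian patterns, and proves that one more event removes all ambiguity. The exact number is obtained for analytic divergences that are either symmetric or asymmetric at third order. From rigidity theory we borrow rank and stress arguments [7, 8], Hendrickson's circle argument [10], and Tanigawa's principle that a spare vertex turns local rigidity into global rigidity [11]. The main new step shows that the low-order terms of a divergence detect every infinitesimal rotation of a generic cluster of Gaussians, except those induced by the feature space.

## 2. Completeness of the structure

An *event* is a nondegenerate Gaussian $\mathcal N(\mu,\Sigma)$ on $\mathbb R^d$. Events form a manifold $M$ of dimension
$$N=d(d+3)/2.$$
The affine group $G$ has dimension $d(d+1)$ and Lie algebra $\mathfrak g$. We write $hp$ for the image of a distribution $p$ under a map $h$. Let
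$$D(p,q)=\int q\,f(p/q)\,dz .$$

We call $f$ *admissible* if it is convex, $f(1)=0$, $f''(1)>0$, and one of the following holds.

- **(A)** The function $x\mapsto f(e^x)$ extends holomorphically to a strip $|\operatorname{Im}x|<\eta$, where its modulus is at most $C(1+|x|)^C(1+e^{\operatorname{Re}x})$.
- **(B)** Up to a positive factor and an added multiple of $t-1$, $f(t)=t^b-1$ with $b\notin[0,1]$.

Such an $f$ is strictly convex. In proofs we normalize $f'(1)=0$ and $f''(1)=1$. Let $\alpha=3+2f'''(1)/f''(1)$ be the usual parameter of information geometry [12]. It vanishes when $D$ is symmetric. Put
$$m_0=\begin{cases}d(d+3)&\text{if }\alpha=0,\\ d(d+3)/2&\text{if }\alpha\ne0.\end{cases}$$

Table 1 lists examples. The Bhattacharyya distance is an increasing function of the Hellinger divergence, so the two carry the same information.

**Table 1: Critical numbers of events**

| Measure | $\alpha$ | $m_0$ |
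|---|---|---|
| Bhattacharyya, Hellinger | 0 | $d(d+3)$ |
| Symmetric KL | 0 | $d(d+3)$ |
| Jensen–Shannon | 0 | $d(d+3)$ |
| KL | 1 | $d(d+3)/2$ |
| Pearson | 3 | $d(d+3)/2$ |

A *pattern* is a sequence $P=(p_1,\dots,p_m)$ with $m\ge2$. Its *structure* is $F(P)=(D(p_i,p_j))_{i,j}$. Let $\mathcal P_m$ be the set of Gaussian patterns with finite structure. In case (A) this is $M^m$. In case (B) it is given by $b\Sigma_i^{-1}+(1-b)\Sigma_j^{-1}>0$ for all $i,j$. In both cases it is open and convex in the natural parameters. "Almost every" refers to Lebesgue measure on the parameters.

**Theorem 1** *Let $f$ be admissible. For almost every $P\in\mathcal P_m$, the Gaussian patterns $Q$ with $F(Q)=F(P)$ are as follows.*

*(a) If $m>m_0$, they are exactly the patterns $hP$ with $h$ affine.*

*(b) If $m=m_0$, they form finitely many affine classes. When $d=1$ and $D$ is symmetric, there are at least two.*

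*(c) If $m<m_0$, and $D$ is symmetric or $\alpha\neq0$, they form a continuum of affine classes.*

We need two preliminary facts.

**Lemma 1** *(i) $D(p,q)$ is smooth where it is finite, and analytic where moreover $\Sigma_p-\Sigma_q$ is invertible.*

*(ii) Let $D_{\max}=f(0+)+\lim_{t\to\infty}f(t)/t$. Every finite value of $D$ on $M^2$ is below $D_{\max}$. For $c<D_{\max}$, the set $\{q\in M:D(p,q)\le c\}$ is compact.*

**Proof** (i) In case (B), $D$ is an explicit Gaussian integral. In case (A), Cauchy's estimates and dominated convergence give smoothness.

Suppose $\Sigma_p-\Sigma_q$ is invertible. An affine substitution, locally analytic in $(p,q)$, brings $\log(p/q)$ to the form $c+y^TEy$ with $E$ fixed. Then
$$D=\int\tilde q(y)\,f(e^{c+y^TEy})\,dy,$$
where $\tilde q$ and $\tilde q\,e^{c+y^TEy}$ are Gaussian densities with analytic parameters. Under small complex changes of the parameters, the exponent stays in the strip and the integrand is dominated by a polynomial times a Gaussian. So $D$ is analytic.

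(ii) If $D_{\max}$ is finite, strict convexity gives $f(t)<f(0+)+t\lim_{s\to\infty} f(s)/s$, and hence $D<D_{\max}$.

If $q$ leaves all compact sets, the closed formula for the Bhattacharyya distance shows that $\int\sqrt{pq}\to0$. So there are sets $E$ with $p(E)\to1$ and $q(E)\to0$. Jensen's inequality on $E$ and its complement gives $\liminf D\ge D_{\max}$. Sublevel sets are closed by Fatou's lemma. ∎

Call a pattern *spread* if, for all $i\ne j$, the eigenvalues of $\Sigma_i^{-1}\Sigma_j$ are distinct and different from 1. Every pair of its events then has a finite stabilizer in $G$. For $d=1$, so does every single event.

At a spread pattern, $\ker dF$ contains the $d(d+1)$-dimensional space $\mathfrak gP$. Call the pattern *rigid* if the two are equal, that is, if $dF$ has rank
$$r=mN-d(d+1).$$

**Proposition 1** *If $f$ is admissible and $m\ge m_0$, almost every pattern in $\mathcal P_m$ is rigid.*

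Sections 3 and 4 prove this proposition. We first deduce the theorem.

**Proof of Theorem 1** Let $\mathcal S\subset\mathcal P_m$ consist of the patterns with $p_1=\mathcal N(0,I)$ and $\Sigma_2$ diagonal. It has dimension $r$ and meets every orbit. At spread patterns, $G\times\mathcal S\to\mathcal P_m$ is a local diffeomorphism, and each spread orbit meets $\mathcal S$ in a finite set. It therefore suffices to treat almost every $P\in\mathcal S$.

At a rigid pattern, $F|_{\mathcal S}$ is an immersion. Hence two patterns near a rigid one have equal structures only if they differ by an affine map near the identity.

*Step 1: too few events.* Let $e=m(m-1)/2$ in the symmetric case and $e=m(m-1)$ when $\alpha\ne0$. By analyticity, the rank of $F|_{\mathcal S}$ is locally constant almost everywhere, and it is at most $e$. So the local fibers have dimension at least $r-e$.

The quantity $r-e$ is concave in $m$. At both $m=2$ and $m=m_0-1$ it equals $2d-1$ in the symmetric case and $2d-2$ in the other. For $d=1$ and $\alpha\ne0$ there is no $m$ to consider. This proves (c).

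*Step 2: all competitors are rigid.* Let $m\ge m_0$. Call a pattern *good* if all its subpatterns with at least $m_0$ events are rigid. The remaining patterns form a $G$-invariant null set, which meets $\mathcal S$ in a null set. Its image under the smooth map $F$ has zero $r$-dimensional Hausdorff measure. Thus, for almost every $P$, every $Q$ with $F(Q)=F(P)$ is good.

The fiber in $\mathcal S$ is then discrete. It is compact by Lemma 1, and hence finite.

Now take $d=1$, $m=4$ and $D$ symmetric. Fix the five entries other than $D(p_3,p_4)$. By Sard's theorem and Lemma 1, for almost every $P$ they define a compact regular curve in $\mathcal S$. The reflection $z\mapsto-z$ acts freely on this curve, since $dF$ has rank at most 3 at its fixed points. The quotient is a union of circles. The sixth entry has nonzero derivative along the curve at $P$, so it takes the same value at another point of the quotient. This proves (b).

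*Step 3: separating the events.* Let $m>m_0$. Cover the good part of $\mathcal S$ by countably many open sets that $F$ embeds as analytic $r$-manifolds. For any two such manifolds, the common points at which their germs differ form a null set. So for almost every $P$ and every competitor $Q$, the two image germs agree. There is then an analytic map $P'\mapsto Q'$ near $P$, with $P\mapsto Q$ and $F(Q')=F(P')$.

Change only event $i$ of $P$, to $x$. The other $m-1$ events of $Q$ form a rigid pattern. After a small affine correction, $Q'$ therefore differs from $Q$ only in event $i$. Call this event $\phi_i(x)$; it is analytic in $x$.

Next change events $i$ and $j$ to $x$ and $y$. Deleting event $j$, we can normalize $Q'$ to have event $\phi_i(x)$ at $i$ and to agree with $Q$ outside $\{i,j\}$. Deleting event $i$ instead, we find that event $j$ is $h\phi_j(y)$, where $h$ is near the identity and fixes the other $m-2$ events. Their stabilizer is finite, so $h$ is the identity. Hence, for $x$ near $p_i$ and $y$ near $p_j$,
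$$D(\phi_i(x),\phi_j(y))=D(x,y)\qquad(i\ne j).\tag{1}$$
Each $\phi_i$ is a local diffeomorphism. Otherwise (1) would give a nonzero vector of $\ker dF(P)=\mathfrak gP$ that moves only one event.

*Step 4: recovering the group.* For $\xi\in\mathfrak g$, equation (1) shows that the vector fields $(\phi_i)_*\xi$ together lie in $\ker dF(Q')$ for every $Q'$ near $Q$. So they are induced by a unique $\zeta(Q')\in\mathfrak g$. Moving one event does not change $\zeta$, because the other events determine it. Thus $\zeta$ is constant, and $\xi\mapsto\zeta$ is an automorphism of $\mathfrak g$.

Every automorphism of $\mathfrak g$ is conjugation by an element of $G$. Indeed, it preserves the translations, which form the derived algebra of the radical. After a linear conjugation it fixes them, and then it preserves linear parts. After conjugation by a translation it also fixes the dilation about the origin. It then fixes the centralizer $\mathfrak{gl}_d$ of this dilation pointwise.

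Replacing $Q$ by an affine image, we may therefore assume that every $\phi_i$ commutes with $\mathfrak g$. For $d\ge2$, the isotropy algebra of a Gaussian determines its mean, and its covariance up to a factor. By transitivity,
$$\phi_i(\mathcal N(\mu,\Sigma))=\mathcal N(\mu,c_i\Sigma).$$
For $d=1$, transitivity gives $\phi_i(\mathcal N(\mu,\sigma^2))=\mathcal N(\mu+b_i\sigma,c_i\sigma^2)$.

*Step 5: removing the constants.* Since $P$ and $Q$ are spread, Lemma 1 extends (1) analytically to all values of the means.

For $d=1$, consider $D(\mathcal N(0,\sigma^2),\mathcal N(\delta,\sigma'^2))$ as a function of $\delta$. It is even about $0$, and by (1) also about $b_i\sigma-b_j\sigma'$. By Lemma 1 it is not periodic. As $\sigma$ and $\sigma'$ vary independently, $b_i=b_j=0$.

For any $d$, put $p=\mathcal N(0,I)$, $q=\mathcal N(\delta e_1,\operatorname{diag}\rho)$ and $T(\delta,\rho)=D(p,q)$. Write $T=\int p\,f^*(q/p)$ with $f^*(t)=tf(1/t)$. The heat equation $\partial_\delta^2q=\partial_{z_1}^2q=2\partial_{\rho_1}q$ and integration by parts give, at $\delta=0$,
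$$\partial_{\rho_1}T=\frac{\rho_1-1}{2\rho_1^2}K,\qquad \partial_\delta^2T=\frac K{\rho_1},\qquad K=\int (f^*)''(q/p)\,\frac{q^2}{p}\,z_1^2\,dz>0 .$$
Their ratio $(\rho_1-1)/(2\rho_1)$ does not depend on $f$.

Equation (1) says that $T(\delta,\rho)=T(\delta/\sqrt{c_i},\,c_j\rho/c_i)$ for an open set of $\rho$. Comparing the ratios gives $\rho_1-1=c_j\rho_1-c_i$ on an interval. So $c_i=c_j=1$, and $Q=P$. ∎

For $m>N$ and generic $P$, allowing nonlinear invertible maps does not merge the class of $P$ with any other Gaussian class. The functions $\log(p_i/p_1)$ and the constants span all quadratic polynomials. If $Q=hP$ is Gaussian, composition with $h$ therefore preserves this space. Each coordinate of $h$ and its square are then quadratic, so $h$ is affine almost everywhere.

## 3. Calculation of f-divergence for nearby events

Let $V$ be the $N$-dimensional space of symmetric matrices
$$v=\begin{pmatrix}0&a^T\\ a&S\end{pmatrix},\qquad\langle v,u\rangle=\tfrac12\operatorname{tr}vu,$$
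with rows numbered $0,\dots,d$. We write $b$ for the border vector of $u$, as $a$ is that of $v$.

Identify $v$ with the polynomial $v(z)=a^Tz+\frac12(z^TSz-\operatorname{tr}S)$. Natural parameters are given by $p_v=e^{v(z)-\psi(v)}\mathcal N(0,I)$. The cumulants of $v(z)$ under $\mathcal N(0,I)$ are
$$\kappa_2=|v|^2,\qquad\kappa_3=\operatorname{tr}v^3,\qquad\kappa_4=3\operatorname{tr}v^4-6|a|^4 .$$
We use the same symbols for their symmetric multilinear forms, and define $v\circ u$ by $\langle v\circ u,w\rangle=\kappa_3(v,u,w)$. The symbol $O_k$ denotes a smooth term of order at least $k$ at the origin.

**Lemma 2** *There are coordinates on $M$, equal to the natural parameters to first order, and constants $c_1,c_2$, in which*
$$D(x,y)-D(y,x)=\tfrac\alpha6\,\kappa_3(x-y)+O_4,\tag{2}$$
$$D(x,y)+D(y,x)=|x-y|^2-\tfrac1{16}|x\circ x-y\circ y|^2+c_1\kappa_4(x-y)+c_2|x-y|^4+O_5 .\tag{3}$$

**Proof** Start in natural parameters, with $u=x-y$, $c=(x+y)/2$ and $L=\log(p_x/p_y)$. Then $D=\int\sqrt{p_xp_y}\,\chi(L)$, where
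$$\chi(L)=e^{-L/2}f(e^L)=L^2/2+\alpha L^3/12+\cdots.$$
Also $\sqrt{p_xp_y}=(1-|u|^2/8+O_3)\,p_c$.

Under $p_c$, the variable $L$ has mean $O_3$, third moment $\kappa_3(u)+O_4$, and fourth moment $\kappa_4(u)+3|u|^4+O_5$. Its variance is
$$\psi''_c(u,u)=\langle u,\nabla\psi(x)-\nabla\psi(y)\rangle-\kappa_4(u)/24+O_5 .$$
Take $\xi=(\nabla\psi(x)+x)/2$ as the new coordinate, and put $\zeta=(\nabla\psi(x)-x)/2=\frac14\xi\circ\xi+O_3$. The inner product above equals $|\Delta\xi|^2-|\Delta\zeta|^2$. Both formulas follow. ∎

The part of (3) of bidegree $(2,2)$ is, up to an $O(V)$-invariant term, $-\frac18$ times
$$B(x\otimes x,y\otimes y)=\tfrac{1+\gamma}2\,\kappa_4(x,x,y,y)-\langle x\circ x,y\circ y\rangle .$$
Here $\gamma$ is a real number depending on $f$, and $B$ is a bilinear form on symmetric tensors. Define two families of quadratic forms in $u$:
$$L_v(u)=\kappa_3(v,u,u)=\operatorname{tr}vu^2,$$
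$$J^\gamma_v(u)=\gamma\operatorname{tr}v^2u^2+\tfrac{\gamma-1}2\operatorname{tr}vuvu-(1+\gamma)|a|^2|b|^2-2\gamma(a^Tb)^2.\tag{4}$$
The product $v\circ u$ is $vu+uv$ with its corner entry deleted. Hence
$$B(W,W)=4J_v^\gamma(u)\qquad\text{for }W=v\otimes u+u\otimes v.\tag{5}$$

Let $\mathfrak k\subset\mathfrak{so}(V)$ be the copy of $\mathfrak{so}(d)$ given by rotations of the feature space. For $A\in\mathfrak{so}(V)$, a dot denotes differentiation along $e^{tA}$ in all arguments. Thus $(A\cdot J)_v(u)=\frac d{dt}J_{e^{tA}v}(e^{tA}u)|_{t=0}$.

**Lemma 3** *Let $d\ge2$, and let $J$ be $L$ or any $J^\gamma$. There are $v\in V$ and a hyperplane $U\subset V$ such that*
$$A\in\mathfrak{so}(V),\quad(A\cdot J)_v|_U=0\quad\Longrightarrow\quad A\in\mathfrak k .$$
*One can take $0\ne v\in U$ for $L$, and $v\notin U$ for $J^\gamma$.*

**Proof** Regard $J_v$ as a symmetric operator with orthonormal eigenvectors $\varphi_k$ and eigenvalues $\lambda_k$. Put $v_k=\langle v,\varphi_k\rangle$. We will find $v$ with the following property.

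(∗) Both $S$ and $J_v$ have simple spectrum. There is a set $\mathcal I$ of indices, two for $L$ and one for $J^\gamma$, with $v_l\ne0$ for $l\in\mathcal I$. The functions $|v|^2$ and $\lambda_k$, $k\notin\mathcal I$, have a differential of rank $2d$ at $v$.

*Why (∗) suffices.* Take $U=n^\perp$, with $n=\varphi_l/v_l$ if $\mathcal I=\{l\}$, and $n=\varphi_l/v_l-\varphi_{l'}/v_{l'}$ if $\mathcal I=\{l,l'\}$. As an operator,
$$(A\cdot J)_v=dJ_v(Av)+[J_v,A].$$
Suppose this form vanishes on $U$. Evaluating at $\varphi_k$ gives $d\lambda_k(Av)=0$ for $k\notin\mathcal I$. Also $Av\perp v$. The functions in (∗) are $O(d)$-invariant and $\dim\mathfrak kv=N-2d$, so $Av\in\mathfrak kv$. Subtracting an element of $\mathfrak k$, we may assume $Av=0$.

Now $[J_v,A]=nw^T+wn^T$ for some $w$. The diagonal entries give $w_l=0$ for $l\in\mathcal I$. For $k\notin\mathcal I$,
$$0=(Av)_k=w_k\sum_{l\in\mathcal I}\frac{n_lv_l}{\lambda_k-\lambda_l},$$
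and the sum is nonzero. So $w=0$. A skew operator that commutes with a symmetric operator of simple spectrum is zero, and therefore $A=0$.

*The spectrum for small $a$.* Take $S=\operatorname{diag}s$ with generic $s_i>0$. Put $\ell(x,y)=x+y$ for $L$, and $\ell(x,y)=\gamma(x^2+y^2)+(\gamma-1)xy$ for $J^\gamma$. At $a=0$, the normalized symmetric matrix units $E_{ij}$ are eigenvectors. Their eigenvalues are
$$\lambda_{0j}=\ell(0,s_j),\qquad\lambda_{ij}=\ell(s_i,s_j)\qquad(1\le i\le j\le d).$$
These are distinct unless $\gamma\in\{0,\frac13,\frac12\}$.

An eigenvalue that is simple at $a=0$ is even in each $a_i$, and hence analytic in $s$ and $t_i=a_i^2$. Use the coordinates $t_i$ and $\sigma_i=(s_i^2+2t_i)^{1/2}$, so that $|v|^2=\frac12\sum\sigma_i^2$.

To find the terms linear in $t$, take $a=\varepsilon e_1$ and put $R=\begin{pmatrix}0&\varepsilon\\ \varepsilon&s_1\end{pmatrix}$. On the span of $E_{0j},E_{1j}$ with $j\ge2$, the operators $L$ and $J^\gamma$ are respectively
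$$R+s_jI,\qquad \ell(R,s_jI)-(1+\gamma)\varepsilon^2\operatorname{diag}(1,0).$$
On the span of $E_{01},E_{11}$, with $v'=(\varepsilon,s_1/\sqrt2)$, they are
$$\begin{pmatrix}s_1&\sqrt2\varepsilon\\ \sqrt2\varepsilon&2s_1\end{pmatrix},\qquad \gamma\sigma_1^2I+2(2\gamma-1)v'v'^T-6\gamma\varepsilon^2\operatorname{diag}(1,0).$$
The other matrix units remain eigenvectors with unchanged eigenvalues. Thus the eigenvalues that are simple at $a=0$ satisfy
$$\lambda_{ij}=\ell(\sigma_i,\sigma_j)+O(|t|^2),\qquad\lambda_{0j}=\ell(0,\sigma_j)-\sum_iC_{ji}t_i+O(|t|^2).\tag{6}$$
Here $C_{ji}=(1+2\delta_{ij})/s_i$ for $L$, and $C_{ji}=1+\gamma+(\gamma-1)s_j/s_i+4\gamma\delta_{ij}$ for $J^\gamma$.

At $s=(1,\dots,1)$, the matrix $C$ is a nonzero multiple of $\mathbf1\mathbf1^T+2I$ unless $\gamma=0$. So, apart from that case, $C$ is generically invertible.

The functions $\sum\sigma_i^2$ and $\ell(\sigma_1,\sigma_j)$, $j\ge2$, have independent differentials at $(1,0,\dots,0)$, and hence generically, unless $\gamma=1$. For $\gamma=1$ we use $\ell(\sigma_j,\sigma_j)$, $j\ge2$, instead. Together with the $\lambda_{0j}$, these functions give a block triangular Jacobian of rank $2d$ in $(\sigma,t)$.

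This proves (∗) for $L$ and for $\gamma\notin\{0,\frac13,\frac12\}$, at small $a$ with all $a_i\ne0$. We take $\mathcal I=\{11,22\}$ for $L$ and $\mathcal I=\{11\}$ otherwise.

*The case $\gamma=\frac12$.* Add $c\langle v,u\rangle^2$ to $J_v(u)$, with $c>0$ small. This does not change $A\cdot J$. At $a=0$ it raises each $\lambda_{jj}$ and makes the spectrum simple. It does not change (6) for $\lambda_{0j}$ or for $\lambda_{ij}$ with $i<j$. For $\lambda_{01}$, this holds because the unit vector orthogonal to $v'$ in its block is orthogonal to $v$ and is an eigenvector up to $O(\varepsilon^3)$. The preceding argument now applies.

*The case $\gamma=\frac13$.* The rank calculation remains valid. But all $\lambda_{jj}$ vanish at $a=0$, while the other eigenvalues are positive. We must separate the $d$ small eigenvalues.

If all $a_i\ne0$, then $e_0$ is a cyclic vector of the matrix $v$. The matrices $u\in V$ that commute with $v$ form a $d$-dimensional space, and $b\neq0$ for each nonzero such $u$. By (4), $J_v^{1/3}$ is negative definite on this space. So all $d$ small eigenvalues are negative.

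If only $a_1,\dots,a_k$ are nonzero, the same argument in dimension $k$ gives $k$ negative eigenvalues and $d-k$ zeros. Switch on $a_1,\dots,a_d$ in turn, each sufficiently small. One new eigenvalue leaves zero at each step, and the spectrum becomes simple. Since $v$ is close to the span of the corresponding $d$ eigenvectors, one of them can serve as $\mathcal I$.

*The case $\gamma=0$.* Here $-J_v^0(u)=\frac12\operatorname{tr}vuvu+|a|^2|ue_0|^2$. Let the matrix $v$ have eigenvalues $\nu_0\approx0$ and $\nu_i\approx s_i$, with unit eigenvectors $y_i$. The numbers $\nu_i$ and $(e_0^Ty_i)^2=t_i(s_i^{-2}+O(|t|))$, $i\ge1$, are analytic coordinates in place of $(s,t)$. Write $(e_0^Ty_i)^2=\varepsilon w_i$ with $w_i>0$. Then
$$|a|^2=\varepsilon\sum w_i\nu_i^2+O(\varepsilon^2),\qquad\nu_0=-\varepsilon\sum w_i\nu_i+O(\varepsilon^2).$$

Let $Y$ be the unit multiple of $y_iy_j^T+y_jy_i^T$. Use the trial vector $u=Y-Y_{00}e_0e_0^T\in V$, for which
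$$vuv=\nu_i\nu_jY-Y_{00}(ve_0)(ve_0)^T.$$

For $1\le i\le j$ we have $Y_{00}=O(\varepsilon)$ and $ue_0=O(\varepsilon^{1/2})$. So $u$ is an eigenvector up to $O(\varepsilon^{3/2})$. The eigenvalue is isolated, and the Rayleigh quotient gives it up to the square of this error:
$$-\lambda_{ij}=\nu_i\nu_j\bigl(1-(2-\delta_{ij})\varepsilon^2w_iw_j\bigr)+\varepsilon|a|^2(w_i+w_j)+O(\varepsilon^3).$$
For $i=0$ we have $u=\pm E_{0j}+O(\varepsilon^{1/2})$, which gives $-\lambda_{0j}=|a|^2+\nu_0\nu_j+O(\varepsilon^{3/2})$. The spectrum is therefore simple for small $\varepsilon>0$. As $\varepsilon\to0$,
$$-\lambda_{0j}/\varepsilon\to\sum_k w_k\nu_k^2-\nu_j\sum_k w_k\nu_k,\tag{7}$$
$$\frac1{\varepsilon^2}\log\frac{\lambda_{ij}^2}{\lambda_{ii}\lambda_{jj}}\to w_i^2+w_j^2-4w_iw_j+2\Bigl(\frac1{\nu_i}-\frac1{\nu_j}\Bigr)\Bigl(\frac{w_j}{\nu_j}-\frac{w_i}{\nu_i}\Bigr)\sum_k w_k\nu_k^2\qquad(i<j).\tag{8}$$

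Both left sides extend analytically in $(\nu,w,\varepsilon)$ to $\varepsilon=0$, so their derivatives converge too. For (7), note that the $k$-th elementary symmetric function of the $\lambda_{0j}$ is analytic and divisible by $\varepsilon^k$, and that the limiting roots are distinct.

In the limit, $|v|^2$ and the $\lambda_{jj}$ with $j\ge2$ depend only on $\nu$ and have rank $d$. Take $w=\mathbf1$ and $\nu=\mathbf1+\tau\xi$, and let $\tau\to0$. The $w$-differentials of (7), and of (8) with $2\le i<j$, have linear combinations that tend to
$$\sum dw_k,\qquad\sum\xi_k\,dw_k,\qquad dw_i+dw_j\quad(2\le i<j).$$
The first and third kinds have a common kernel of dimension at most one. The second removes it for generic $\xi$. Choosing $\tau$ small and then $\varepsilon$ small proves (∗) with $\mathcal I=\{11\}$. ∎

For $d=1$, the terms in (3) can be fully rotation invariant. We use the following substitute. Write $D^s(p,q)=D(p,q)+D(q,p)$.

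**Lemma 4** *For $d=1$, $D^s$ does not agree to infinite order along the diagonal with a formal series in the squared Fisher–Rao distance.*

**Proof** Take $p=p_{v/2}$ and $q=p_{-v/2}$, where $v$ has entries $a$ and $S=s$. Put $c=a^2/(1-s^2/4)$ and $y=\tau^2-\frac14$. The Fisher–Rao distance $\Delta$ satisfies
$$\cosh(\Delta/\sqrt2)=(1-s^2/4)^{-1/2}(1+c/4).$$
It is therefore annihilated by $Z=(1-s^2/4)\partial_s-s(1+c/4)\partial_c$.

A Gaussian integral gives $\int p^{1/2+\tau}q^{1/2-\tau}=e^K$, where
$$K=\frac y2\int_0^s\frac{t\,dt}{(1-\tau t)(1-t^2/4)}+\frac{cy}{2(1-\tau s)},\qquad ZK=\frac{cy(\tau-s/4)}{2(1-\tau s)^2}.$$
Let $\Lambda$ send $\tau^k$ to the $k$-th derivative of $\chi(L)+\chi(-L)$ at $0$. The Taylor series of $D^s$ in $(s,c)$ is $\Lambda[e^K]$, computed coefficientwise.

Put $E[g]=\Lambda[yg]/2$, so that $E[1]=1$. If the lemma were false, we would have
$$E\bigl[(\tau-s/4)(1-\tau s)^{-2}e^K\bigr]=0 .$$
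The coefficients of $s$ and $cs$ give $E[\tau^2]=\frac18$ and $E[\tau^4]=\frac1{48}$. The coefficient of $s^3$ is then
$$E\bigl[\tfrac{14}3\tau^4-\tfrac{47}{48}\tau^2+\tfrac1{64}\bigr]=-\tfrac{11}{1152},$$
which is a contradiction. ∎

## 4. Rigidity of the structural representation

**Proof of Proposition 1** It suffices to take $m=m_0$. For larger $m$, a vector of $\ker dF$ is induced on each rigid subpattern of size $m_0$ by an element of $\mathfrak g$. These elements agree, because an overlap of $m_0-1$ events has a finite stabilizer.

Let $\mathcal C\subset V^m$ be a connected component of the set where all $S_i-S_j$ are invertible. It is an open cone. Since $\mathcal P_m$ is a convex neighborhood of the origin, $\mathcal C\cap\mathcal P_m$ is connected. The map $F$ is analytic there, so we need only one point of $\mathcal C\cap\mathcal P_m$ at which $\operatorname{rank}dF\ge r$.

We use the pattern with coordinates $\varepsilon x_i$ in the chart of Lemma 2, with generic $x\in\mathcal C$. For small $\varepsilon$ it lies in $\mathcal C\cap\mathcal P_m$. Let $w^\varepsilon\in\ker dF$ converge to $w$ along a sequence $\varepsilon\to0$. The leading term of (3) gives
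$$\langle x_i-x_j,w_i-w_j\rangle=0.$$
The $x_i$ are affinely independent or affinely spanning, so $w_i=Ax_i+w_0$ with $A\in\mathfrak{so}(V)$.

It is enough to show that $A\in\mathfrak k$. Every limit of the kernels then has dimension at most $N+d(d-1)/2=d(d+1)$, which gives the required rank for small $\varepsilon$.

*Case $\alpha\neq0$, $m=N$.* By (2),
$$(A\cdot\kappa_3)(x_i-x_j)=0\quad\text{for all }i,j.\tag{9}$$
The set of $x$ for which (9) forces $A\in\mathfrak k$ is Zariski open, so one example suffices. For $d=1$, an example exists because the nonzero cubic $\kappa_3$ on the plane is not rotation invariant.

For $d\ge2$, take $v\in U$ from Lemma 3 and write $U=\mathbb Rv\oplus U'$. Choose an affine basis $t_iv+u_i$, $1\le i\le N$, of $U$ with distinct $t_i$. Put $x_i=t_iv+\delta u_i$.

Suppose that (9) has a unit solution $A_\delta\perp\mathfrak k$ for arbitrarily small $\delta$, and let $c=A_\delta\cdot\kappa_3$. Dividing (9) by $t_i-t_j$ shows that the quadratic form
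$$tv+u\ \mapsto\ t^2c(v,v,v)+3\delta t\,c(v,v,u)+3\delta^2c(v,u,u)$$
is $O(\delta^3)$ on every edge of the chosen simplex. By polarization, the whole form is $O(\delta^3)$. Hence $c(v,\cdot,\cdot)|_U=O(\delta)$. A limit of the $A_\delta$ contradicts Lemma 3.

*Case $\alpha=0$, $d\ge2$, $m=2N$.* Let $\omega$ satisfy $\sum\omega_i=0$ and $\sum\omega_ix_i=0$. Differentiate (3) for the pair $(i,j)$ along $w^\varepsilon$, multiply by $\omega_i\omega_j$, and sum over $i,j$. The contribution of the quadratic term cancels exactly.

The quartic term therefore gives a condition on $w$ in the limit. Rigid motions preserve the dependency $\omega$, and the sum annihilates every term that is affine in one argument. What remains is
$$(A\cdot B)(W,W)=0,\qquad W=\sum\omega_i\,x_i\otimes x_i .\tag{10}$$
Among affinely spanning configurations, those for which (10) forces $A\in\mathfrak k$ again form a Zariski open set.

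A prism gives an example. Take $v\notin U$ from Lemma 3. Let $x_1,\dots,x_N$ be an affine basis of $U$, and put $x_{N+i}=x_i+v$. Any $u\in U$ can be written as $\sum_{i\le N}\theta_ix_i$ with $\sum\theta_i=0$. The dependency $\omega=(-\theta,\theta)$ gives $W=v\otimes u+u\otimes v$. By (5), (10) and Lemma 3, $A\in\mathfrak k$.

*Case $\alpha=0$, $d=1$, $m=4$.* Here we show directly that the six entries of $D^s$ have rank $r=6$. We use normal coordinates of the Fisher metric, which is hyperbolic; they also agree with the natural parameters to first order.

By Lemma 4 and homogeneity, the Taylor series of $u\mapsto D^s(p,\exp_pu)$ has a first term $T_k$ that is not rotation invariant, with $k\ge3$. Thus
$$D^s(x,y)=\Psi(\Delta(x,y)^2)+T_k(y-x)+O_{k+1}$$
for a polynomial $\Psi$. By symmetry, $T_k$ is even. The rotation field about the origin annihilates $\Delta$ and sends $T_k$ to a nonzero even form $c$ of degree $k$.

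Suppose the six differentials are dependent at $\varepsilon x$ along a sequence $\varepsilon\to0$. A subsequence of normalized dependencies converges to a Euclidean stress of the four points. Up to scale, the only such stress is $(\omega_i\omega_j)$, where $\omega$ is their affine dependency. Evaluating on the rotation field and dividing by $\varepsilon^k$ gives
$$\sum_{i<j}\omega_i\omega_j\,c(x_i-x_j)=0.$$
On the parallelogram $0,u,u',u+u'$, the left side is $c(u+u')+c(u-u')-2c(u)-2c(u')$. This polynomial equals $(2^k-4)c(u)$ at $u'=u$, so it is not identically zero. Hence the equation fails for generic $x$. ∎

## 5. Utterance matching

Adaptation compares two utterances after estimating a transformation. The structural method is meant to obtain a comparable score without this estimation [1, Section 4]. Theorem 1 gives that aim a precise form. Let $H(p,q)=\|\sqrt p-\sqrt q\|_2$, and define the adaptation error
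$$\mathcal E(P,Q)=\inf_{h\in G}\max_iH(p_i,hq_i).$$

**Theorem 2** *Let $f$ be admissible and $m>m_0$. For almost every $P\in\mathcal P_m$ there is $C=C(P,f)$ such that every Gaussian pattern $Q$ satisfies*
$$C^{-1}\mathcal E(P,Q)\le\min\{1,\|F(P)-F(Q)\|\}\le C\,\mathcal E(P,Q).$$
*If $m>d(d+3)$, this remains true with the infimum taken over all invertible measurable maps $h$.*

**Proof** Near $p_i$, $H$ is comparable to the parameter distance, and outside a neighborhood of $p_i$ it is bounded below. The upper bound follows because $F$ is smooth and invariant.

Suppose the lower bound fails along a sequence $Q_k$, which we may take in $\mathcal S$. Since $\mathcal E\le\sqrt2$, we have $F(Q_k)\to F(P)$. By Lemma 1, a subsequence converges to a pattern with structure $F(P)$. By Theorem 1, this limit is an affine image of $P$. The map $F|_{\mathcal S}$ is an immersion there, which gives the lower bound along the subsequence. This is a contradiction.

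Let $\mathcal E_*\le\mathcal E$ be the infimum over all invertible maps. Invariance and the triangle inequality give $|H(p_i,p_j)-H(q_i,q_j)|\le2\mathcal E_*$. For $m>d(d+3)$, the lower bound for the Hellinger divergence then yields $\mathcal E\le C'\mathcal E_*$. ∎

Thus, for a fixed generic Gaussian reference with more than $d(d+3)$ events, nonlinear adaptation of a Gaussian pattern improves on affine adaptation by at most a constant factor.

Some restriction on the competing pattern is necessary. The next construction adapts the idea of objects that are invisible in finitely many tomographic projections [13].

**Theorem 3** *Let $d\ge2$ and $m>N$. For almost every Gaussian pattern $P$, there is a pattern of smooth positive densities that has the same structure as $P$ for every $f$, but is not the image of $P$ under any invertible measurable map.*

**Proof** Put $L_{ij}=\log(p_i/p_j)$ and
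$$X_{ij}=(\partial_2L_{ij})\partial_1-(\partial_1L_{ij})\partial_2.$$
For generic $P$ and $i\ne j$, this vector field is nonzero. It is divergence free and annihilates $L_{ij}$.

The operators $T_{ij}=p_j^{-1}X_{ij}p_j$ have polynomial coefficients. Such operators form a Noetherian domain, so finitely many nonzero elements have a nonzero common right multiple [14]. Write it as $T=T_{ij}U_{ij}$, and choose $\varphi\in C_c^\infty$ with $s=T\varphi\ne0$.

Then $sp_j=X_{ij}(p_jU_{ij}\varphi)$. Integration by parts gives $\int sp_j\,g(L_{ij})=0$ for smooth $g$, and hence for continuous $g$. For small $\varepsilon\neq0$, the functions $q_i=(1+\varepsilon s)p_i$ are therefore positive probability densities. Since $q_i/q_j=p_i/p_j$, they have the same $f$-divergences as the $p_i$.

If $q_i=hp_i$ for all $i$, then $L_{ij}\circ h=L_{ij}$ almost everywhere. The $L_{ij}$ and the constants span all quadratic polynomials, so $h$ is the identity almost everywhere. This contradicts $s\ne0$. ∎

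The experiments in [1] use 25 events and symmetric divergences on one-dimensional streams. By Theorem 1, five generic events determine such a stream up to an affine map, and four do not. With full covariances, 25 generic events give a complete structure for $d\le3$ and an incomplete one for $d\ge4$. Keeping both directions of the KL-divergence extends completeness to $d\le5$.

## 6. Conclusions

For admissible $f$, the structure of a generic Gaussian pattern with more than $d(d+3)$ events determines it among Gaussian patterns up to an affine map. It also controls the error of the best adaptation. Continuous ambiguity disappears at exactly $d(d+3)$ events for symmetric divergences, and at exactly $d(d+3)/2$ events when $\alpha\ne0$.

Three cases remain open here. At $m=m_0$ we prove finiteness, but decide uniqueness only for symmetric divergences with $d=1$, where it fails. For asymmetric divergences with $\alpha=0$, we do not claim that $d(d+3)$ is the smallest possible number. Total variation is not admissible and is not covered by Theorems 1 and 2.

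## References

[1] Y. Qiao and N. Minematsu, "f-divergence is a generalized invariant measure between distributions," *Proc. Interspeech*, 2008.

[2] N. Minematsu, "Mathematical evidence of the acoustic universal structure in speech," *Proc. ICASSP*, pp. 889–892, 2005.

[3] N. Minematsu, S. Asakawa, Y. Qiao, D. Saito, T. Nishimura and K. Hirose, "Implementation of robust speech recognition by simulating infants' speech perception based on the invariant sound shape embedded in utterances," *Proc. SPECOM*, pp. 35–40, 2009.

[4] F. Nielsen and K. Okamura, "Group invariance of f-divergences and the Fisher–Rao distance," arXiv:2606.25790, 2026.

[5] N. Galke, L. van Luijk and H. Wilming, "Sufficiency of Rényi divergences," arXiv:2304.12989, 2023.

[6] M. Putinar and P. K. Vishwakarma, "Branching and symmetry in hyperbolic distance geometry and statistical comparisons," arXiv:2612.28199, 2026.

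[7] L. Asimow and B. Roth, "The rigidity of graphs," *Trans. Amer. Math. Soc.*, vol. 245, 1978.

[8] R. Connelly, "Generic global rigidity," *Discrete Comput. Geom.*, vol. 33, 2005.

[9] T. Sugiyama and S. Tanigawa, "Generic global rigidity in ℓp-space and the identifiability of the p-Cayley-Menger varieties," arXiv:2402.18190, 2024.

[10] B. Hendrickson, "Conditions for unique graph realizations," *SIAM J. Comput.*, vol. 21, 1992.

[11] S. Tanigawa, "Sufficient conditions for the global rigidity of graphs," *J. Combin. Theory Ser. B*, vol. 113, 2015.

[12] S. Amari and H. Nagaoka, *Methods of Information Geometry*, AMS and Oxford University Press, 2000.

[13] K. T. Smith, D. C. Solmon and S. L. Wagner, "Practical and mathematical aspects of the problem of reconstructing objects from radiographs," *Bull. Amer. Math. Soc.*, vol. 83, 1977.

[14] J. C. McConnell and J. C. Robson, *Noncommutative Noetherian Rings*, AMS, 2001, Chapters 1–2.
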